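# Barrier Policies: Optimal Head-of-Line Scheduling of Two Classes When One Response Time Distribution Is Prescribed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latency targets constrain the whole distribution of response time, while the classical conservation laws describe only its mean. We study a single-server queue with two Poisson classes under head-of-line (HOL) policies, which serve each class in arrival order and observe only the age of its oldest job. We prescribe the response time distribution of class 1 and ask what can still be done for class 2.

For the preemptive M/M/1 queue with finite mean response times, we give an explicit necessary and sufficient condition for the prescribed distribution to be achievable. We then prove that, among the HOL policies achieving it, a single *barrier policy* minimizes every increasing convex cost of class 2 simultaneously. Among non-idling HOL policies, the same optimality holds in the non-preemptive M/G/1 queue with finite size variances. For queue lengths in place of response times, both results hold without the HOL restriction. As a consequence, in these two-class models every non-idling HOL policy is dominated in convex order, for both classes at once, by a non-decreasing index policy. This last statement fails for three classes.

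## 1 Introduction

A service promise is rarely a promise about the mean. A call center undertakes to answer four calls in five within twenty seconds, a triage standard sets a time limit for each acuity level, and a cloud provider commits to a 99th percentile of latency. The server that keeps such a promise to one class of jobs usually has a second class to look after, and that class pays for it.

For mean response times this trade-off is completely understood: the means obey a linear conservation law [12, 2]. For anything finer, the usual approach is to fix a cost for each class and minimize the total. In the *Time-Varying Holding Cost (TVHC)* problem of Van Mieghem [17], a job accrues cost at a rate that grows with its *age*, the time since its arrival. Gurushankar, Li, Harchol-Balter and Scheller-Wolf [8] recently found the optimal non-decreasing index policy, LookAhead, for a two-class M/M/1 queue in which class 2 has a constant cost rate.

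A result of this kind locates one point of the trade-off for each choice of costs. We describe the whole two-class trade-off, at the level of distributions, for policies that observe the oldest job of each class.

### 1.1 Our problem

Class $i\in\{1,2\}$ arrives as a Poisson process of rate $\lambda_i>0$ and has load $\rho_i$, with $\rho=\rho_1+\rho_2<1$. Arrival processes and job sizes are independent. We consider two models.

- In the **preemptive M/M/1 model**, class $i$ sizes are $\mathrm{Exp}(\mu_i)$, and the server may be preempted or shared.
- In the **non-preemptive M/G/1 model**, class $i$ sizes are i.i.d. and positive, with finite variance.

Policies may randomize and use memory, but they never know job sizes or future arrivals. A *HOL policy* serves each class in arrival order and observes only whether each class is present and the age of its oldest job. Examples are round robin between classes, sharing the server in fixed proportions, and all *non-decreasing index policies*. The latter serve the job with the largest index $V_i(\text{age})$, for non-decreasing functions $V_i$, with ties broken by arrival order.

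A policy is *stable* if, starting empty, the expected long-run frequencies of its states and decisions converge to a probability law, its *steady state*, in which both classes have finite mean response time. A *non-idling* policy works at full rate whenever a job is present. We take non-idling policies to restart at each busy period, which makes them stable.

Let $T_i^\pi$ be the steady-state class $i$ response time under $\pi$. We write $A\le_{\rm icx}B$ if $\mathbb E f(A)\le\mathbb E f(B)$ for all increasing convex $f$, and $A\le_{\rm cx}B$ if the means are also equal.

Now fix a target distribution $F$. Can a HOL policy deliver $T_1\sim F$? If so, which such policy is best for class 2?

### 1.2 Towards solving our problem

One would expect the second answer to depend on how class 2 is scored, since minimizing its variance and minimizing its tardiness past a deadline are different problems. We show that the answer is the same for all increasing convex scores.

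Let $x$ and $y$ be the ages of the oldest class 1 and class 2 jobs. When class 2 is absent we write $y=\varnothing$, a value below all ages. The target $F$ turns out to fix how much service class 1 receives at each age $x$. The only freedom left is to choose the values of $y$ at which this service takes place. The natural choice is the smallest ones.

A *barrier policy* is given by a function $\varphi$, not necessarily monotone. When class 1 is present, the policy serves class 1 if $y<\varphi(x)$ and gives the server to class 2 if $y>\varphi(x)$. If $y=\varphi(x)$, it randomizes (or shares) in a proportion depending on $x$. When class 1 is absent, the server goes to class 2. Giving the server to an absent class means idling. We identify barrier policies that have the same steady state.

**Theorem 1.1 (Barrier theorem).** *Consider the preemptive M/M/1 model, and let $F$ be a distribution on $[0,\infty)$ with finite mean.*

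*(a) Some stable HOL policy has $T_1\sim F$ if and only if $F$ has a density $g$ with*
$$g(x)\le\mu_1\int_x^\infty e^{-\lambda_1(u-x)}g(u)\,du\qquad\text{for almost every }x\ge0.\tag{1}$$

*(b) If (1) holds, exactly one stable barrier policy $\beta$ has $T_1^\beta\sim F$. Every stable HOL policy $\pi$ with $T_1^\pi\sim F$ satisfies*
$$T_2^\beta\le_{\rm icx}T_2^\pi .$$

Some targets can only be met by idling. Without idling we can also handle general job sizes.

**Theorem 1.2 (Non-idling policies).** *In either model, let $\pi$ be a non-idling HOL policy. There is a non-idling barrier policy $\beta$, depending on $\pi$ only through the law of $T_1^\pi$, such that*
$$T_1^\beta\overset d=T_1^\pi\qquad\text{and}\qquad T_2^\beta\le_{\rm cx}T_2^\pi .$$
*The two class 2 laws differ unless $\pi$ and $\beta$ have the same steady state.*

**Theorem 1.3 (Queue lengths).** *Theorems 1.1 and 1.2 remain true with the following changes. Response times become steady-state numbers in system $Q_i$, and the HOL restriction is dropped. Barrier policies use queue lengths instead of ages. Condition (1) becomes $g(n+1)\ge\rho_1g(n)$ for all $n\ge0$, where $g$ is the target mass function of $Q_1$.*

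**Theorem 1.4 (Index policies).** *(a) In either two-class model, for every non-idling HOL policy $\pi$ there is a non-decreasing index policy $\beta$ with $T_i^\beta\le_{\rm cx}T_i^\pi$ for both $i=1,2$.*

*(b) There is a three-class non-preemptive M/D/1 queue with increasing convex costs in which a non-idling HOL policy costs strictly less than the infimum over non-decreasing index policies.*

These results make three contributions.

(i) They describe the M/M/1 achievable region of HOL policies in distribution, up to the increasing convex order for class 2. The requirement on class 1 is arbitrary, so it may consist of percentile targets, which no convex cost expresses. The barrier is computed from $F$ alone by a monotone iteration.

(ii) They give every two-class non-decreasing index policy an exact optimality property. FCFS, earliest deadline first, accumulating priority and LookAhead are all barrier policies. Each is therefore the unique best non-idling HOL policy for delivering its own class 1 distribution. Sharing the server in fixed positive proportions is not a barrier policy. It can be replaced by one with the same law of $T_1$, the same mean of $T_2$, and a strictly smaller variance of $T_2$.

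(iii) They show that, with two classes, non-decreasing index policies suffice among non-idling HOL policies for any convex costs and any upper bounds on such costs. With three classes they do not suffice.

We do not obtain the barrier in closed form. Our response time results do not cover policies that look at the jobs behind the head of each line.

## 2 Related Work

We discuss achievable regions, scheduling by age, switching curves, and the embedding problem that inspired our theorem.

### 2.1 Achievable regions

Kleinrock's conservation law [12] says that $\rho_1\mathbb ET_1+\rho_2\mathbb ET_2$ is the same for all non-idling policies in each of our models. Coffman and Mitrani [2] characterized the achievable means. Several parametric priority rules are known to attain all of them [5, 7].

Less is known beyond means. With one class, FCFS minimizes the variance of waiting time [10], and indeed every convex cost [18], among non-idling, non-preemptive, size-blind policies. With two classes, Ansell et al. [1] bound the achievable second moments of queue length by semidefinite programming. We are not aware of an earlier result giving a least distribution for one class when the distribution of the other is prescribed.

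### 2.2 Prioritizing jobs by age

Kleinrock [11] introduced priorities that grow linearly with age. Stanford, Taylor and Ziedins [16] computed the resulting waiting time distributions, motivated by tail targets in health care. They go from a policy to its distributions, and we go in the opposite direction.

For the TVHC problem, the generalized $c\mu$ rule is optimal in a diffusion limit [17]. Li et al. [13] recast the problem as a restless bandit whose state is the vector of HOL ages, and derived its Whittle index. The optimality of LookAhead [8] is proved in that bandit. We borrow their state description, including negative ages for absent classes.

### 2.3 Switching curves

For many two-queue control problems, dynamic programming shows that the optimal policy for a given cost has a switching curve; see Hajek [9]. Such curves depend on the cost. In our theorems the curve is determined by one distribution and is optimal for a whole family of costs.

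### 2.4 Root's solution of the Skorokhod embedding problem

Root [14] showed that Brownian motion can be stopped with a prescribed centered law of finite variance by running it until it hits a barrier in space-time. Rost [15] proved that this stopping time minimizes every increasing convex cost. The barrier can be computed from an obstacle problem for potentials [3, 6].

The form of our theorem, and the idea of comparing policies through a potential, come from this literature. Class 1's age plays the role of space and class 2's age that of the clock. Those results do not apply directly, because our process is never stopped and our clock jumps backwards whenever a class 2 job completes.

## 3 Translating to a Walk in the Plane

We treat response times and queue lengths together, as the *age version* and the *queue version*. We write $Y_i$ for $T_i$ or $Q_i$ accordingly. Section 3.1 defines the walk, Section 3.2 its flows, and Section 3.3 relates flows to policies.

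### 3.1 States and steps

In the age version, $x$ is the current time minus the arrival time of the earliest class 1 job that has not completed. It is negative if that job has yet to arrive. In the queue version, $x$ is the number of class 1 jobs minus one. Define $y$ likewise for class 2. A class is present exactly when its coordinate is nonnegative.

In the non-preemptive model we observe the state at service completions, and set $q_i=1$. In the preemptive model we observe it just before the ticks of a Poisson clock of rate $\Lambda=\mu_1+\mu_2$. Each tick goes to class $i$ with probability equal to its current share of the server, and then completes a job with probability $q_i=\mu_i/\Lambda$. This reproduces the completion rates.

A *class $i$ step* subtracts $B_iI_i$ from coordinate $i$ and then adds a vector $U\ge0$. Here $B_i\sim\mathrm{Bernoulli}(q_i)$. The step lasts a time $S$, which is $\mathrm{Exp}(\Lambda)$ in the preemptive model and a class $i$ job size in the non-preemptive model. The remaining variables are as follows.

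| Version | $I_i$ | $U$ |
|---|---|---|
| Age | $\mathrm{Exp}(\lambda_i)$ | $(S,S)$ |
| Queue | $1$ | numbers of arrivals of each class during $S$ |

The variables $B_i,I_i,U$ are independent of each other and of everything the policy has seen. In the age version, $I_i$ is the gap to the next class $i$ arrival, and this independence is where the HOL restriction is used.

By memorylessness, a negative $y$ is distributed as $-I_2$, independently of all observations. We therefore merge the negative values of $y$ into the single state $\varnothing$. We keep the negative values of $x$, so $x$ ranges over $\mathbb R$ or $\mathbb Z$, and $dx$ denotes Lebesgue or counting measure. The system is empty on $O=\{x<0,\ y=\varnothing\}$.

Let $K_i$ be the transition kernel of a class $i$ step. A class 2 step at $y=\varnothing$ is *wasted*: it omits the subtraction and only adds $U$. In the non-preemptive model, wasted steps are only a device of the proof.

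### 3.2 Flows

The *$x$-density* of a measure on states is the density of its first marginal.

**Definition 3.1 (Flow).** Let $\nu$ and $e$ be finite measures, with $e$ concentrated on $O$. A *flow* from $\nu$ to $e$ is a pair of finite measures $(m_1,m_2)$, with $m_1$ concentrated on $\{x\ge0\}$, such that
$$m_1+m_2+e=\nu+m_1K_1+m_2K_2.\tag{2}$$
We require all four measures to have $x$-densities and to integrate $y^+$. The flow is *non-idling* if $m_2\{y=\varnothing\}=0$.

We always write $s$ and $r$ for the $x$-densities of $m_1$ and $m_2$. Let $\chi_i$ be the law of the change in $x$ during a class $i$ step. Taking $x$-densities in (2) gives
$$s+r+e_x=\nu_x+s*\chi_1+r*\chi_2.\tag{3}$$

**Lemma 3.2.** *Given $\nu$ and $e$, the density $s$ determines $r$.*

*Proof.* The difference $d$ of two integrable solutions of (3) satisfies $d=d*\chi_2$. Since $\chi_2\ne\delta_0$, its characteristic function differs from $1$ almost everywhere. So the Fourier transform of $d$ vanishes. ∎

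Under a non-idling policy, the steps up to the first visit to $O$ form an M/G/1 busy period, in which a class $i$ job needs a geometric number of steps with mean $1/q_i$. We use three classical facts about such busy periods [19]:

- They end almost surely, from every initial state.
- The joint law of their duration and of the numbers of steps of each class does not depend on the policy.
- These quantities have finite second moments when the initial work does.

The next lemma is the usual reduction to stationary policies (compare [4]).

**Lemma 3.3.** *Let finite measures $m_1$ on $\{x\ge0\}$ and $m_2$ on $\{y\ge0\}$ satisfy (2), and put $m=m_1+m_2$. Take a non-idling stationary policy that chooses class $i$ with probability $dm_i/dm$. Start it from $\nu$ and stop it on $O$. Then $m_i(A)$ is its expected number of class $i$ steps taken from $A$.*

*Proof.* Let $R$ be the policy's kernel, killed on entering $O$, and let $\nu_0$ be the restriction of $\nu$ to $O^c$. Equation (2) gives $m=\nu_0+mR$, so $m=\sum_{j<k}\nu_0R^j+mR^k$. The mass of $mR^k$ tends to zero because busy periods end. ∎

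### 3.3 The flow of a policy

Policies give flows in two ways.

**Steady states.** In the preemptive model, take a stable policy that never idles while class 2 is present. Count its idle ticks as wasted class 2 steps. Since the kernels are weakly continuous, its steady state is a flow with $\nu=e=0$ and total mass one.

**Cycles.** In either model, take a non-idling policy. Let $e$ be the law of $-(I_1,I_2)$, and let $\nu$ be the law of $U-(I_1,I_2)$. In the preemptive model, this $U$ belongs to a tick that finds the system empty. In the non-preemptive model, it belongs to the first service of a busy period. The expected numbers of steps from $\nu$ until the next visit to $O$ form a non-idling flow from $\nu$ to $e$. It integrates $y^+$ by the second moment facts above. The masses of $m_1$ and $m_2$ do not depend on the policy.

In both cases the law of $Y_i$ can be read from the marginal of $m_i$ in coordinate $i$, restricted to $[0,\infty)$.

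- In the preemptive model, it is this marginal, normalized.
- In the non-preemptive model, first add an atom $\lambda_i/(\lambda_1+\lambda_2)$ at $0$ for the job that opens the busy period. Then normalize, and convolve with the law of coordinate $i$ of $U$ in a class $i$ step.

In the queue version we have used that the number of class $i$ jobs left by a class $i$ departure has the steady-state law [19].

The convolution preserves $\le_{\rm icx}$ and can be undone with Laplace transforms. Hence the law of $Y_1$ determines $s$ once its total mass is known. Likewise, to compare the laws of $Y_i$ under two flows whose marginals have equal mass, it suffices to compare the integrals of $(\cdot-z)^+$ for $z\ge0$.

## 4 The Barrier Flow

Fix $\nu$ and $e$ as in Definition 3.1. Fix integrable $s,r\ge0$ that satisfy (3), with $s=0$ on $\{x<0\}$. We first rewrite the balance equation in terms of tails. We then construct a barrier flow with $x$-densities $s,r$, and finally compare it with every other flow.

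### 4.1 Tails

The *tail* $m^>(x,y)$ of a measure $m$ is the $x$-density of its restriction to $\{y'>y\}$. It is also defined at $y=\varnothing$.

Let $\ell$ be counting measure in the queue version. In the age version, let $\ell$ be Lebesgue measure on $[0,\infty)$ plus an atom of mass $1/\lambda_2$ at $\varnothing$. Integrals and norms $\|\cdot\|$ of functions of $(x,y)$ refer to $L^1(dx\,\ell(dy))$, and relations between such functions hold almost everywhere. A tail is integrable exactly when $\int y^+dm<\infty$.

Let $K_1^\dagger=K_1$. Let $K_2^\dagger$ be $K_2$, except that a wasted step with $B_2=1$ kills the walk. For $H\in L^1$, let $P_iH$ be the density of the measure obtained by applying $K_i^\dagger$ to $H\,dx\,\ell(dy)$. The operators $P_i$ are linear and positive.

**Lemma 4.1.**

*(a) If $m$ has $x$-density $a$ and an integrable tail, then*
$$(mK_i)^>=\big((a\otimes\delta_\varnothing)K_i\big)^>+P_i\,m^> .$$

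*(b) If $H\ge0$, then $P_1P_2H\le P_2P_1H$.*

*(c) We have $\int P_1H=\int H$ and $\int P_2H=\int H-q_2\,\ell\{\varnothing\}\int H(x,\varnothing)\,dx$. Also $\|P_2^jH\|\to0$ as $j\to\infty$.*

*Proof.* (a) The signed measure $m-a\otimes\delta_\varnothing$ has zero mass at each $x$. Such measures are signed mixtures of dipoles $\delta_y-\delta_\varnothing$, and the tail of a dipole is $v\mapsto\mathbf 1\{v<y\}$.

A step is a mixture of compositions of three operations: translating $x$, adding a fixed $u$ to $y$, and subtracting $I_2$ from $y$. Each preserves the zero-mass property. So it suffices to check, for each operation, that the tail of the image of a dipole equals the $\ell$-density of the image of $\mathbf 1\{v<y\}\,\ell(dv)$. In the latter image, subtraction kills the mass at $\varnothing$.

Translation is immediate. In the queue version, where $\varnothing=-1$, addition gives the indicator of $\{u-1,\dots,y+u-1\}$ on both sides. Subtraction gives the indicator of $\{-1,\dots,y-2\}$ on both sides. In the age version, both sides at $v\ge0$ equal
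$$\min\{1,e^{-\lambda_2(u-v)}\}\,\mathbf 1\{v<y+u\}\quad\text{(addition)},\qquad\big(1-e^{-\lambda_2(y-v)}\big)^+\quad\text{(subtraction)}.$$
At $\varnothing$, both sides equal $e^{-\lambda_2u}$ and $1-e^{-\lambda_2y}$ respectively, because $\ell\{\varnothing\}=1/\lambda_2$.

(b) Represent $\varnothing$ by an independent copy of $-I_2$, and take one step of each class. If the walk survives, both orders add the same increments and reach the same state. It is killed exactly when $B_2=1$ and the second coordinate is negative at the start of the class 2 step. A class 1 step never decreases that coordinate. So taking the class 1 step first, as $P_2P_1$ does, makes killing less likely.

(c) The identities count the killed mass. Under repeated class 2 steps, $y$ has negative drift away from $\varnothing$, since $\rho_2<1$. The walk therefore keeps returning to $\varnothing$ and is killed almost surely. ∎

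Put
$$b=\big(\nu+(s\otimes\delta_\varnothing)K_1+(r\otimes\delta_\varnothing)K_2\big)^> .$$
This function is nonnegative and integrable. Note that $e^>=0$. By Lemma 4.1(a), measures $m_1,m_2$ with $x$-densities $s,r$ and integrable tails $M_1,M_2$ form a flow if and only if
$$M_1+M_2=b+P_1M_1+P_2M_2.\tag{4}$$
Integrating (4) gives
$$q_2\,\ell\{\varnothing\}\;m_2\{y\ge0\}=\|b\|.\tag{5}$$
Thus all these flows have the same mass of unwasted class 2 steps.

### 4.2 The sorting map

**Definition 4.2 (Barrier flow).** A flow is a *barrier flow* if $\min\{M_1,\ r-M_2\}=0$.

Equivalently, $m_1$ lives on $\{y\le\varphi(x)\}$ and $m_2$ on $\{y\ge\varphi(x)\}$ for some $\varphi$. One may take $\varphi(x)=\inf\{y:M_1(x,y)=0\}$. In terms of $M=M_1+M_2$, the condition reads
$$M_1=(M-r)^+,\qquad M_2=M\wedge r.\tag{6}$$
So at each $x$ the mass is sorted by $y$, and the top $r(x)$ goes to class 2. Define on $L^1$ the map
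$$\Phi(M)=b+P_1(M-r)^++P_2(M\wedge r).$$
It is continuous and order-preserving. Since $\Phi(0)\ge0$, the iterates $M^k=\Phi^k(0)$ increase to a limit $M^*$.

**Proposition 4.3.** *Suppose that $M^*$ is integrable. Suppose also that $e=0$, or that $M^*\le r$ on $\{x<0\}$. Then there is exactly one barrier flow $(m_1^*,m_2^*)$ with $x$-densities $s,r$, and its total tail is $M^*$.*

*Proof.* We show by induction that $M^k$ is the tail of a measure with $x$-density $s+r$. This means that $M^k$ is non-increasing in $y$ and lies between $0$ and $s+r$. The claim holds for $k=0$.

Given the claim for $k$, split the measure according to (6) into parts $n_1,n_2$ with $x$-densities $s,r$. Then $M^{k+1}$ is the tail of $\nu+n_1K_1+n_2K_2$, whose $x$-density is $s+r+e_x$ by (3). So $M^{k+1}$ is non-increasing in $y$, and it is at most $s+r$ wherever $e_x=0$. Where $e_x>0$ we have $x<0$, and the hypothesis gives the same bound.

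These properties pass to $M^*$, which is a fixed point of $\Phi$. By (4), splitting it according to (6) gives a barrier flow.

Let $M$ be the total tail of any barrier flow. Then $M=\Phi^k(M)\ge M^k$, so $M\ge M^*$. The differences
$$D_1=(M-r)^+-(M^*-r)^+,\qquad D_2=M\wedge r-M^*\wedge r$$
are nonnegative and satisfy $D_1+D_2=P_1D_1+P_2D_2$. Integrating shows that $D_2$ vanishes at $y=\varnothing$, so no killing occurs. Also $D_1$ vanishes on $\{x<0\}$. Lemma 3.3, with $\nu=e=0$, applies to the measures with densities $D_1,D_2$ and shows that both are zero. ∎

### 4.3 Comparing with an arbitrary flow

The next proposition is the heart of the paper.

**Proposition 4.4.** *Suppose that $(m_1,m_2)$ is a flow with $x$-densities $s,r$. Then the hypotheses of Proposition 4.3 hold, and*
$$\int(y-z)^+\,dm_2^*\le\int(y-z)^+\,dm_2\qquad\text{for all }z\ge0.\tag{7}$$
*If equality holds for every $z$, the two flows coincide.*

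*Proof.* Let $M_1,M_2$ be the tails of the given flow, and let $M=M_1+M_2$. Define potentials by
$$W_0=0,\qquad W_{k+1}=\min\{M_1+P_2W_k,\ \ r-M_2+P_1W_k\}.\tag{8}$$

*Step 1: the potentials grow slowly.* Since $M_1\ge0$ and $r-M_2\ge0$, the sequence $W_k$ is nonnegative and increasing. The first term of the minimum gives
$$W_k\le\sum_{j<k}P_2^jM_1 .$$
Class 2 steps do not decrease $x$, so $W_k$ and $P_2W_k$ vanish on $\{x<0\}$. By Lemma 4.1(c), $\|W_k\|=o(k)$. Hence
$$\varepsilon_k:=\|W_{k+1}-W_k\|=\|W_{k+1}\|-\|W_k\|\qquad\text{satisfies}\qquad\liminf_{k\to\infty}\varepsilon_k=0.$$

*Step 2: the potentials give upper bounds on $M^k$.* Put
$$N_1^k=M_1+P_2W_k-W_{k+1},\qquad N_2^k=M_2+W_{k+1}-P_1W_k,$$
$$N^k=N_1^k+N_2^k=M+(P_2-P_1)W_k .$$
By (8), $N_1^k\ge0$ and $N_2^k\le r$, and at each point at least one of these is an equality. Therefore $N_1^k=(N^k-r)^+$ and $N_2^k=N^k\wedge r$. Using (4) and then Lemma 4.1(b),
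$$\begin{aligned}\Phi(N^k)&=b+P_1N_1^k+P_2N_2^k\\&=M+(P_2-P_1)W_{k+1}-(P_2P_1-P_1P_2)W_k\ \le\ N^{k+1}.\end{aligned}$$
Since $N^0=M\ge0$ and $\Phi$ preserves order, $M^k\le N^k$ for all $k$. Consequently
$$(M^k-r)^+\le N_1^k,\qquad M^k\wedge r\le N_2^k.\tag{9}$$

*Step 3: the barrier flow exists.* By Lemma 4.1(c), $\int N_1^k\le\|M_1\|$ and $\int N_2^k=\|M_2\|+\varepsilon_k$. So (9) gives $\|M^*\|\le\|M\|$. On $\{x<0\}$ we have $N_1^k=0$, so $M^*\le r$ there. Proposition 4.3 applies.

*Step 4: the inequality.* Fix $z\ge0$. In the queue version it suffices to take $z$ an integer, since both sides of (7) are linear between integers. Write $\langle H\rangle=\int_{\{y\ge z\}}H$. The two sides of (7) are $\langle M^*\wedge r\rangle$ and $\langle M_2\rangle$.

A class 1 step never decreases $y$. Hence, for $H\ge0$,
$$\langle P_1H\rangle-\langle H\rangle=J_z(H):=\int_{\{y<z\}}H(x,y)\,K_1\big((x,y),\{y'\ge z\}\big)\,dx\,\ell(dy)\ \ge0 .$$
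For $k\ge1$, (9) and $W_k\ge W_1$ give
$$\langle M^k\wedge r\rangle\le\langle M_2\rangle+\langle W_{k+1}-W_k\rangle-J_z(W_k)\le\langle M_2\rangle+\varepsilon_k-J_z(W_1).$$
Let $k\to\infty$ along a subsequence with $\varepsilon_k\to0$. We obtain
$$\langle M^*\wedge r\rangle\le\langle M_2\rangle-J_z(W_1),$$
which proves (7).

If (7) is always an equality, then $J_z(W_1)=0$ for all $z$. From every state, a class 1 step increases $y$ with positive probability, so $W_1=0$. But $W_1=\min\{M_1,r-M_2\}$. The given flow is therefore a barrier flow, and Proposition 4.3 says there is only one. ∎

### 4.4 An intuitive interpretation via paired interchanges

Suppose a policy takes a class 1 step and then a class 2 step from $(x,y)$. Reversing the order leads to the same state, but it delays a class 1 job and so disturbs the target. We can undo the disturbance by making the opposite interchange at a state $(x,y')$ with $y'<y$. Class 1 then sees no net change. An old class 2 job is advanced, and a young one is delayed by the same amount, which lowers every convex cost.

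The potential $W_k(x,y)$ counts such pairs of interchanges straddling the level $y$. Recursion (8) makes as many as it can, until there are no class 1 steps left above $y$ or no class 2 steps left below it. No cost function enters this procedure, which is why one policy is optimal for all of them.

## 5 From Flows Back to Policies

This section proves Theorems 1.1 and 1.2 in both the age and the queue version. The queue versions constitute Theorem 1.3. We begin with the shorter argument.

### 5.1 Non-idling policies

*Proof of Theorem 1.2.* Take the cycle flow of $\pi$. The law of $Y_1^\pi$ determines $s$, and hence $r$ by Lemma 3.2. Proposition 4.4 gives a barrier flow that depends only on $s$ and $r$.

The measures $m_2$ and $m_2^*$ have the same total mass. By (5), they also have the same mass on $\{y\ge0\}$. So the barrier flow is non-idling, and by Lemma 3.3 it is the cycle flow of a non-idling barrier policy $\beta$.

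The two flows share $s$, so $Y_1^\beta\overset d=Y_1^\pi$. Inequality (7) gives $Y_2^\beta\le_{\rm icx}Y_2^\pi$, with equality in law only if the flows coincide. The class 2 means agree by the conservation law, together with Little's law in the queue version. ∎

### 5.2 Characterizing the achievable class 1 distributions

For the rest of this section we work in the preemptive model, with $\nu=e=0$. We write $p=s+r$.

**Lemma 5.1.** *Equation (3) is equivalent to $\rho_1p=s*\mathrm{Law}(-I_1)$.*

*Proof.* Let $\hat u$ and $\hat\jmath$ be the characteristic functions of the first coordinate of $U$ and of $-I_1$. Equation (3) says that
$$\hat p=\hat u\,\big(\hat p+q_1(\hat\jmath-1)\hat s\big).$$
In both versions, direct computation gives $1/\hat u-1=(\lambda_1/\Lambda)(1-1/\hat\jmath)$. Substituting and cancelling $\hat\jmath-1$, which has only isolated zeros, gives $\rho_1\hat p=\hat\jmath\,\hat s$. Each step is reversible. ∎

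An idle tick affects $x$ exactly as a class 2 step does. So the lemma applies to every stable policy, and by symmetry to either class. Moreover the steady-state law of $x$ has a density, because the first coordinate of $U$ does.

Since $p$ has mass one, $s$ has mass $\rho_1$. Thus $Y_1$ has a density $g$, with
$$s=\rho_1g,\qquad p=\text{the density of }Y_1-I_1.\tag{10}$$
The requirement $r=p-s\ge0$ is exactly (1) in the age version. It is $g(n+1)\ge\rho_1g(n)$ in the queue version. This proves necessity in Theorem 1.1(a).

Conversely, let $g$ satisfy this condition and have finite mean. Define $s$, $p$ and $r=p-s$ by (10). Then (3) holds. We do not yet have a flow to compare with, so we bound $M^*$ directly.

**Lemma 5.2.** *The function $M^*$ is integrable.*

*Proof.* Start with $x_0\sim p$ and $y_0=\varnothing$. At each step, split the current law according to (6). As in the proof of Proposition 4.3, the state $(x_k,y_k)$ has $x_k\sim p$ and tail $M^k$.

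Represent $\varnothing$ by its underlying negative value. Put $Z_k=w_1x_k+w_2y_k$, where $w_i=1/(\mu_i\mathbb EI_i)$, and let $c=(1-\rho)/\Lambda$. The increments of $Z_k$ have bounded conditional second moments. Their conditional mean is $-c$ on unwasted steps. On wasted steps it is $-c+1/\Lambda$, and there $Z_k^+\le w_1x_k^+$.

For all real $v$ and $d$,
$$2v^+d\le((v+d)^+)^2-(v^+)^2\le2v^+d+d^2 .$$
The upper bound gives
$$\mathbb E\big[(Z_{k+1}^+)^2-(Z_k^+)^2\big]\le-2c\,\mathbb EZ_k^++C,$$
with $C$ independent of $k$. The lower bound gives $\mathbb E[(Z_n^+)^2-(Z_0^+)^2]\ge-2cn\,\mathbb EZ_0^+$. Hence
$$\frac1n\sum_{k<n}\mathbb EZ_k^+\le\frac C{2c}+\mathbb EZ_0^+ .$$
Now $\|M^k\|\le\mathbb Ey_k^++\ell\{\varnothing\}$ and $w_2y_k^+\le Z_k^++w_1|x_k|$. So the increasing sequence $\|M^k\|$ has bounded averages, and is therefore bounded. ∎

Proposition 4.3 now gives a barrier flow. Let $\beta$ be the corresponding barrier policy. It never serves class 1 where $s(x)=0$. Where $s(x)>0$, it serves class 1 with positive probability at $y=\varnothing$.

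**Lemma 5.3.** *The policy $\beta$ is stable, and its steady state is the barrier flow.*

*Proof.* The probability measure $m_1^*+m_2^*$ is invariant under $\beta$. In any invariant law, a negative $x$ is distributed as $-I_1$ independently of $y$, so these values can be merged into one state. It then suffices to find a state that is reachable from every state and is reached almost surely from an empty start. Such a state is positive recurrent, and the invariant law is unique and gives the long-run frequencies.

In the age version, take the empty system. Any unwasted step can empty the class it serves, and that class can stay empty for any given time. Once class 1 is empty, class 2 is served. Once class 2 is empty, class 1 can be served at a tick with $s(x)>0$. Such a tick has positive probability, because (1) bounds the hazard rate of $F$ by $\mu_1$, so $F$ has unbounded support.

In the queue version, take $(Q_1,Q_2)=(n_0,0)$, where $n_0$ is the least $n$ with $g(n)>0$. Here $s>0$ exactly when $Q_1>n_0$, so this state is reachable from every state. From an empty start, $Q_1$ almost surely reaches or passes $n_0$. Every state with $Q_1\ge n_0$ is reachable from $(n_0,0)$ by arrivals, and so lies in its recurrent class.

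The class 1 mean is finite by assumption, and the class 2 mean is finite by Lemma 5.2. ∎

### 5.3 Proving the barrier theorem

*Proof of Theorem 1.1.* Section 5.2 proves part (a) and the existence of $\beta$. The steady state of any stable barrier policy with $Y_1\sim F$ is a barrier flow with the densities given by (10). So uniqueness follows from Proposition 4.3.

Let $\pi$ be any stable competitor. If it never idles while class 2 is present, its steady state is a flow with the same $s$ and $r$. Then (5) and (7) give $Y_2^\beta\le_{\rm icx}Y_2^\pi$.

Otherwise, let $\pi'$ simulate $\pi$ on the same arrivals and completion coins, and give class 2 every tick that $\pi$ does not give to class 1. Class 1 is unaffected, and the $n$-th class 2 departure occurs no later than under $\pi$. In particular $\pi'$ has seen every age that the simulation needs, so it is a HOL policy if $\pi$ is.

The coordinate $y$ is never larger under $\pi'$. So the long-run frequencies of $\pi'$ are tight, and any limit point is a flow with $x$-densities $s,r$. Each class 2 departure under $\pi$ is matched by one under $\pi'$ that occurs no later and at no larger $y$. Both policies have unwasted class 2 steps of mass $\rho_2$, by Lemma 5.1 applied to class 2. The class 2 law of the limit flow is therefore stochastically smaller than that of $\pi$. Applying Proposition 4.4 to this flow completes the proof. ∎

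## 6 When Index Policies Suffice

We now return to the age version and prove Theorem 1.4.

### 6.1 Two classes

The idea is that a policy which cannot be improved must be a barrier policy from the viewpoint of each class.

*Proof of Theorem 1.4(a).* By Lemma 3.3 we may take $\pi$ stationary. Before negative values are merged, the source $\nu$ has a density on $\mathbb R^2$. So does the state after any fixed sequence of steps. Hence all cycle flows are absolutely continuous on the quadrant $[0,\infty)^2$.

Assume first that the density of $\nu$ is positive on the quadrant. The non-idling flows from $\nu$ to $e$ form a weakly compact set. They are tight, since no age exceeds the largest initial age plus the duration of the cycle, and negative ages are exponential. The set is closed by weak continuity of the kernels and Lemma 3.3.

Consider the subset on which $\int(x-z)^+dm_1$ and $\int(y-z)^+dm_2$ are at most their values under $\pi$, for every $z\ge0$. It is nonempty and closed. Choose a flow in it that minimizes the lower semicontinuous functional
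$$\int_0^\infty e^{-z}\Big(\int(x-z)^+dm_1+\int(y-z)^+dm_2\Big)\,dz .$$
This flow is a barrier flow. Otherwise Proposition 4.4 would give a flow in the subset, non-idling by (5), with a strictly smaller value. The same is true with the classes exchanged.

Since $m_1+m_2\ge\nu$ on the quadrant, the probability of serving class 1 is defined Lebesgue-almost everywhere there. It equals both $\mathbf 1\{y<\varphi(x)\}$ and $\mathbf 1\{x>\psi(y)\}$, for some $\varphi,\psi$ with values in $[0,\infty]$. Thus, for almost every $x$,
$$\varphi(x)=\int_0^\infty\mathbf 1\{\psi(y)<x\}\,dy .$$
The right side is non-decreasing, and we take it as the definition of $\varphi$. The flow is then that of the index policy $V_1(t)=\arctan\varphi(t)$, $V_2(t)=\arctan t$.

For general $\nu$, apply this argument to $\nu+\epsilon\nu'$ and $(1+\epsilon)e$, where $\nu'$ is the law of two independent $\mathrm{Exp}(1)$ ages. We obtain non-decreasing barriers $\varphi_\epsilon$. Started from $\nu$, they satisfy the required inequalities up to an error $O(\epsilon)$.

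By Helly's theorem, $\varphi_\epsilon$ converges pointwise to a non-decreasing $\varphi$ along some sequence $\epsilon\to0$. The decisions converge off the graph of $\varphi$, which is almost surely never visited. With common increments, the cycle under $\varphi_\epsilon$ therefore eventually coincides with the cycle under $\varphi$. Fatou's lemma gives the inequalities for $\varphi$.

We have shown that $T_i^\beta\le_{\rm icx}T_i^\pi$ for both classes. The conservation law forces equality of the means. ∎

### 6.2 Three classes

*Proof of Theorem 1.4(b).* Let every job have size $1$, and let each class have arrival rate $\epsilon$. A job of class 1 or 2 with response time $T$ costs $10(T-3)^+$. A job of class 3 costs $T$. The time-average cost of a non-idling policy is proportional to its expected cost per busy period.

Consider the decision at the end of the first service of a busy period. Fix ages $(t_1,t_2,t_3)\in(\tfrac12,1)^3$, and suppose first that there are no jobs other than those listed.

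- If only jobs of classes 1 and 3 wait, with ages $t_1,t_3$, serving class 3 first saves $1$.
- The same holds if only jobs of classes 2 and 3 wait, with ages $t_2,t_3$.
- If all three wait, serving class 3 first costs at least $t_3+1+10\min(t_1,t_2)>t_3+6$. Serving it last costs $t_3+3$.

Given any of these HOL states, the rest of the busy period contains another job with probability $O(\epsilon)$. The total cost has bounded second moment, uniformly over policies, ages and small $\epsilon$. So this event contributes $o(1)$ to the expected cost. For small $\epsilon$, each wrong decision above therefore raises the optimal cost-to-go by at least $\frac12$.

An index policy that prefers class 3 in both pairs also prefers it when all three wait. So for every $(t_1,t_2,t_3)$ it errs in at least one of the three configurations. Under every policy, the pair configurations have density at least $\epsilon^2e^{-3\epsilon}$ in their ages, and the triple has density at least $\epsilon^3e^{-3\epsilon}$. Every index policy thus exceeds the infimum over non-idling HOL policies by at least $\epsilon^3e^{-3\epsilon}/16$ per busy period. ∎

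## 7 Conclusion

In the two-class queues studied here, prescribing one class's response time distribution determines a best HOL policy for the other class, whatever increasing convex cost is used. In the M/M/1 queue, the distributions that can be prescribed are those satisfying one linear inequality, and the barrier is the limit of a monotone iteration. The same holds for queue lengths without the HOL restriction.

Several questions remain. One is to find targets whose barriers have a closed form. Another is to treat idling with general job sizes. A third is to describe the response time distributions that become achievable when the scheduler sees every job's age. Finally, with three or more classes, Theorem 1.4(b) shows that any family that suffices for all convex costs must be richer than the index policies.

## References

[1] P. S. Ansell, K. D. Glazebrook, I. Mitrani, J. Niño-Mora. A semidefinite programming approach to the optimal control of a single server queueing system with imposed second moment constraints. *J. Oper. Res. Soc.* 50, 1999.

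[2] E. G. Coffman, I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Oper. Res.* 28, 1980.

[3] A. M. G. Cox, J. Wang. Root's barrier: construction, optimality and applications to variance options. *Ann. Appl. Probab.* 23, 2013.

[4] C. Derman, R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.

[5] A. Federgruen, H. Groenevelt. M/G/c queueing systems with multiple customer classes: characterization and control of achievable performance under nonpreemptive priority rules. *Management Sci.* 34, 1988.

[6] P. Gassiat, H. Oberhauser, C. Z. Zou. A free boundary characterisation of the Root barrier for Markov processes. arXiv:1905.13174.

[7] M. K. Gupta, N. Hemachandra, J. Venkateswaran. Some parametrized dynamic priority policies for 2-class M/G/1 queues: completeness and applications. arXiv:1804.03564.

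[8] K. Gurushankar, Z. Li, M. Harchol-Balter, A. Scheller-Wolf. LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960.

[9] B. Hajek. Optimal control of two interacting service stations. *IEEE Trans. Automat. Control* 29, 1984.

[10] J. F. C. Kingman. The effect of queue discipline on waiting time variance. *Proc. Cambridge Philos. Soc.* 58, 1962.

[11] L. Kleinrock. A delay dependent queue discipline. *Naval Res. Logist. Quart.* 11, 1964.

[12] L. Kleinrock. A conservation law for a wide class of queueing disciplines. *Naval Res. Logist. Quart.* 12, 1965.

[13] Z. Li, K. Gurushankar, M. Harchol-Balter, A. Scheller-Wolf. Improving upon the generalized cμ rule: a Whittle approach. arXiv:2504.10622.

[14] D. H. Root. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.* 40, 1969.

[15] H. Rost. Skorokhod stopping times of minimal variance. *Séminaire de Probabilités X*, 1976.

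[16] D. A. Stanford, P. Taylor, I. Ziedins. Waiting time distributions in the accumulating priority queue. *Queueing Syst.* 77, 2014.

[17] J. A. Van Mieghem. Dynamic scheduling with convex delay costs: the generalized cμ rule. *Ann. Appl. Probab.* 5, 1995.

[18] O. A. Vasicek. An inequality for the variance of waiting time under a general queuing discipline. *Oper. Res.* 25, 1977.

[19] R. W. Wolff. *Stochastic Modeling and the Theory of Queues.* Prentice Hall, 1989.
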